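\documentclass[pre,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Ensemble of Single-Cycle Loads: Limits on Relaxation from Flux Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf An ensemble of thermostatically controlled loads recovers from a demand response event at a rate limited by the spectral gap $\gamma$ of its Fokker--Planck operator. Chertkov and Chernyak related this spectrum to the statistics of the flux, the number of on/off cycles per unit time. We ask how strongly the mean flux $J$ and its Fano factor $F$ alone restrict $\gamma$. We consider devices whose phase space has a single cycle, closed by an irreversible switch. These are bang-bang thermostats with white noise and confining drifts, their multi-stage analogs, and finite Markov chains on a ring with trees attached. For $F\le 1/(2\pi)$ we find the supremum of $\gamma/J$ over this class exactly. In this range $\gamma\le4\pi^2FJ$, and the constant, twice the weak-noise value, is optimal. The supremum is finite if and only if the flux is sub-Poissonian, $F<1$, and it is asymptotic to $2|\log(1-F)|/(1-F)$ as $F\to1^-$. Optimality is shown by explicit finite chains.}

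\bigskip

A cooling device in the {\bf hard model} \cite{MC85,MC88,CC} has a temperature $x$ which obeys
\begin{equation}\label{sde}
dx=v_\sigma(x)\,dt+\sqrt{2\kappa}\,dW,\qquad \kappa>0 .
\end{equation}
In the {\bf on} stage $v_\sigma=-(x-x_-)/\tau$, and the stage ends when $x$ falls to $x_\downarrow$. In the {\bf off} stage $v_\sigma=-(x-x_+)/\tau$, and the stage ends when $x$ rises to $x_\uparrow$. Here $x_-<x_\downarrow<x_\uparrow<x_+$. In the {\bf soft model} each switch is delayed by a Poisson clock.

Let $T$ be the duration of a cycle and $G(s)=\E e^{-sT}$. Chertkov and Chernyak \cite{CC} observed, for the diffusionless soft model and for the hard model, that $G$ governs two different objects. Roots of $G(-\lambda)=1$ are eigenvalues of the Fokker--Planck (FP) operator, with modes decaying as $e^{-\lambda t}$. The same function gives the large deviations of the number $n_t$ of cycles completed by time $t$. This relation uses all of $G$, continued into the left half-plane. An aggregator who counts switches can realistically measure two numbers,
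\begin{equation}\label{JF}
J=\lim_{t\to\infty}\frac{\E n_t}{t}=\frac1{\E T},\qquad
F=\lim_{t\to\infty}\frac{\Var n_t}{\E n_t}=\frac{\Var T}{(\E T)^2}.
\end{equation}
We study how much of the relation survives when only $J$ and $F$ are known.

Two-cumulant approximations to the leading oscillatory mode are familiar. For weak noise, phase diffusion gives $\lambda\approx2\pi^2FJ\pm2\pi iJ$; see \cite{Gas} for chemical clocks and \cite{PGS} for renewal neurons. These formulas are not bounds. For the diffusionless soft model with constant speeds, the spectrum and the best Poisson rate were found in \cite{MLC}.

General inequalities are known for Markov rings. Barato and Seifert \cite{BS} conjectured an upper bound on the coherence $|\im\lambda|/\re\lambda$ in terms of the affinity and the number of states. It was proved in \cite{OIK} and refined to eigenvalue regions in \cite{KOI,XM}. Appendix B of \cite{BS} compares the coherence with $1/F$, and finds that the proportionality valid for uniform rings fails in both directions. Our inequalities are of the opposite kind to these upper bounds: they force a slow, coherent mode to exist. They involve no rates, affinities or numbers of states.

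A {\bf single-cycle device} is one of the following.
\begin{itemize}
\item A {\bf diffusive device} passes cyclically through stages $\sigma=1,\dots,m$. In stage $\sigma$ it follows Eq.~(\ref{sde}) from a point $y_\sigma$ until it hits a point $x_\sigma\ne y_\sigma$. Each $v_\sigma$ is continuous and confining, meaning that $\mathrm{sign}(x)v_\sigma(x)\to-\infty$ as $|x|\to\infty$. The hard model has $m=2$, and $m=1$ gives integrate-and-fire neurons.
\item A {\bf discrete device} is a finite irreducible continuous-time Markov chain whose undirected transition graph contains exactly one cycle. One edge of the cycle, the switch, can be crossed in one direction only, and $n_t$ counts its crossings.
\end{itemize}
Let $\gamma$ be the infimum of $\re\lambda$ over nonzero eigenvalues, and put
\[
\Gamma(F)=\sup\{\gamma/J:\ \text{single-cycle devices with Fano factor }F\}.
\]
We prove the following four results.
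\begin{itemize}
\item[(1)] For every positive integer $n$ with $\epsilon=\pi nF\le1/2$, a single-cycle device has eigenvalues $\lambda_n=2\pi nJ(g\pm iw)$, distinct for distinct $n$, with
\begin{equation}\label{region}
0<g\le w,\qquad w\left[g^2+(w-1)^2\right]\le\epsilon g\,(g^2+w^2).
\end{equation}
In particular,
\begin{equation}\label{simple}
\re\lambda_n\le4\pi^2n^2FJ,\qquad
\frac{|\im\lambda_n|}{\re\lambda_n}\ge\frac{1+\sqrt{1-4\epsilon^2}}{2\epsilon}.
\end{equation}
This also holds for finite irreducible chains with one cycle and no one-way edge, with $n_t$ the net winding number, provided $J>0$.

\item[(2)] For $0<F\le1/(2\pi)$,
\begin{equation}\label{exact}
\Gamma(F)=\max_q\ \frac{2\pi q}{1-\sqrt{\pi Fq(1+q^2)-q^2}},
\end{equation}
where $q$ ranges over the points of $[0,1]$ at which the radicand is nonnegative. Here $2\pi^2F\le\Gamma(F)\le4\pi^2F$. The upper value is attained at $F=1/(2\pi)$, and $\Gamma(F)=2\pi^2F(1+O(F^2))$ as $F\to0$.

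\item[(3)] $\Gamma(F)=\infty$ for every $F\ge1$. On the whole interval $0<F<1$, $\Gamma(F)$ lies between two positive constant multiples of $\frac{F}{1-F}\log\frac2{1-F}$. Moreover,
\begin{equation}\label{blow}
\Gamma(F)=\frac{2+o(1)}{1-F}\,\log\frac1{1-F}\qquad\text{as }F\to1^-.
\end{equation}

\item[(4)] Let $a=\sup\{c:\E e^{cT}<\infty\}$, the decay rate of the probability of completing no cycle. Every single-cycle device, whatever its $F$, has $\min(\gamma,a)\le2\pi J$. The constant is optimal.
\end{itemize}
Optimality always refers to the whole class. We do not claim that the hard model with linear drifts attains these bounds.

Section \ref{sec:lag} derives the properties of $G$ on which the upper bounds rest. Section \ref{sec:reg} proves (1) and (2), and applies them to the hard model. Section \ref{sec:irr} proves (3) and (4), and Section \ref{sec:con} concludes. The Appendices contain a compactness estimate and the extension of (1) to two-way cycles.

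\section{Lagrangian Representation: Cycle Time \& Spectrum}
\label{sec:lag}

We show that every single-cycle device has two properties.
\begin{itemize}
\item[(P1)] $G$ is meromorphic in $\mathbb C$. If $G(s)=1$, then $\lambda=-s$ is an eigenvalue.
\item[(P2)] $G=e^{-\varphi}$, where $\varphi$ is holomorphic off $(-\infty,0]$, positive on $(0,\infty)$, and has $\im\varphi>0$ for $\im s>0$.
\end{itemize}
Property (P1) is the relation of \cite{CC}. Property (P2) is classical for one-dimensional first-passage times \cite{Kent,SSV}. A self-map of the upper half-plane is also the tool used for rings in \cite{XM}. We include the short derivations.

\subsection{Diffusive devices}

Let $I_\sigma$ be the half-line which ends at $x_\sigma$ and contains $y_\sigma$. Put $\rho_\sigma=\exp(\int^xv_\sigma/\kappa)$, which is integrable. We use the adjoint form of the FP eigenvalue problem:
\begin{equation}\label{eig}
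\kappa f_\sigma''+v_\sigma f_\sigma'=sf_\sigma,\qquad f_\sigma\in L^2(I_\sigma,\rho_\sigma dx),\qquad
f_\sigma(x_\sigma)=f_{\sigma+1}(y_{\sigma+1}),
\end{equation}
where $s=-\lambda$ and indices are taken modulo $m$.

For a confining drift, the half-line operator is in the limit-point case at infinity and has discrete spectrum. By Weyl theory, the square-integrable solutions of the differential equation are therefore the multiples of one nonzero solution $\psi_\sigma(x,s)$, which can be chosen entire in $s$. For $s>0$ the Laplace transform of the hitting time of $x_\sigma$ is a bounded solution, so it is such a multiple. Hence
\[
G(s)=\prod_\sigma\frac{\psi_\sigma(y_\sigma,s)}{\psi_\sigma(x_\sigma,s)} .
\]
With $f_\sigma=c_\sigma\psi_\sigma$, the matching conditions in Eq.~(\ref{eig}) form a linear system with determinant $(1-G(s))\prod_\sigma\psi_\sigma(x_\sigma,s)$. This proves (P1).

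For (P2), take a stage with $y_\sigma>x_\sigma$; the other case is its mirror image. Green's identity gives
\[
-\kappa\rho(x)\psi'(x)\overline{\psi(x)}=\int_x^\infty\left(\kappa|\psi'|^2+s|\psi|^2\right)\rho\,dx' .
\]
For $s\notin(-\infty,0]$ the right side is nonzero, so $\psi(x)\neq0$. The identity also shows that $R=-\psi'/\psi$ is positive for $s>0$, and has $\im R>0$ for $\im s>0$. The stage contributes $\int_{x_\sigma}^{y_\sigma}R\,dx$ to $\varphi$, which proves (P2).

\subsection{Discrete devices}

Let $L$ be the generator, with rates $k_{ij}$. Number the cycle $1,\dots,m$ so that the switch is $m\to1$. Let $L_0$ be $L$ with the entry $(m,1)$ set to zero. Then $G=k_{m1}[(s-L_0)^{-1}]_{1m}$, and the rank-one determinant formula gives $\det(s-L)=(1-G)\det(s-L_0)$. This proves (P1).

Now redirect the switch to a new absorbing vertex. The graph becomes a tree rooted at that vertex. Let $i^+$ be the parent of $i$, and let $G_i$ be the Laplace transform of the passage time from $i$ to $i^+$. Irreducibility gives $k_{ii^+}>0$. Conditioning on the first jump,
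\begin{equation}\label{tree}
\frac1{G_i}=1+\frac1{k_{ii^+}}\Big(s+\sum_{j:\,j^+=i}k_{ij}(1-G_j)\Big).
\end{equation}
By induction from the leaves, $1/G_i$ exceeds $1$ for $s>0$ and maps the upper half-plane into itself. Since $G=G_1\cdots G_m$, the sum of the principal logarithms of $1/G_1,\dots,1/G_m$ satisfies (P2).

\subsection{Integral representation}

Unless stated otherwise, we now choose the unit of time so that $J=1$. Since $G$ is meromorphic and $G(0^+)=1$, we have $\varphi(s)=s-Fs^2/2+O(s^3)$ near zero. Also $F>0$, because $T$ is not deterministic.

We use the representation theorem for complete Bernstein functions \cite[Theorem 6.2]{SSV}. A function with the properties of $\varphi$ in (P2) equals $c_0+c_1s+\int_{(0,\infty)}\frac{s}{s+\xi}\mu(d\xi)$, where $c_0,c_1\ge0$ and $\mu$ is a positive measure. Here $c_0=0$.

Let $N(\xi)$ be the number of poles minus the number of zeros of $G$ in $(-\xi,0)$, counted with multiplicity. Then $\im\varphi(-\xi+i0)=\pi N(\xi)$, and the singularities of $\varphi$ are logarithmic. Stieltjes inversion gives
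\begin{equation}\label{repN}
\varphi(s)=c_1s+\int_0^\infty\frac{s\,N(\xi)}{\xi(\xi+s)}\,d\xi,\qquad N(\xi)\in\{0,1,2,\dots\}.
\end{equation}
Substitute $\theta=1/\xi$ and treat $c_1$ as an atom at $\theta=0$. We obtain a positive measure $\nu$ on $[0,1/a]$ with
\begin{equation}\label{rep}
\varphi(s)=\int\frac{s}{1+s\theta}\,\nu(d\theta),\qquad\int\nu(d\theta)=1,\qquad\int\theta\,\nu(d\theta)=\frac F2 .
\end{equation}

\section{Regular Cycling: Spectral Analysis}
\label{sec:reg}

In this Section $F\le1/(2\pi)$. We first locate solutions of $\varphi(s)=2\pi in$, and then construct devices whose gap approaches the resulting bound.

\subsection{Location of the oscillatory modes}

For $\im s>0$, Eq.~(\ref{rep}) gives
\[
1-\frac{\varphi}{s}=s\int\frac{\theta\,\nu(d\theta)}{1+s\theta},\qquad
-\im\frac\varphi s=\im s\int\frac{\theta\,\nu(d\theta)}{|1+s\theta|^2}>0 .
\]
The Cauchy--Schwarz inequality for the measure $\theta\nu(d\theta)$ then yields
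\[
\im s\,\Big|1-\frac\varphi s\Big|^2\le\frac F2|s|^2\Big(-\im\frac\varphi s\Big).
\]
Suppose that $\varphi(s)=i\chi$ with $\chi>0$. Write $s=\chi z$, $z=-g+iw$ and $\epsilon=\chi F/2$. Then $-\im(\varphi/s)=g/|z|^2$, so
\begin{equation}\label{cs}
g>0,\qquad w|z-i|^2\le\epsilon g|z|^2 .
\end{equation}
In the variables $q=g/w$ and $u=1-1/w$, the second inequality reads
\begin{equation}\label{qu}
q^2+u^2\le\epsilon q(1+q^2).
\end{equation}
If $\epsilon\le1/2$ and $q\le1$, it implies
\begin{equation}\label{ub}
u^2\le\tfrac12q(1-q)^2\le\tfrac2{27}.
\end{equation}

To prove existence, consider $\varphi(\chi z)/\chi-i$ on the trapezoid $|g|\le w$, $1/2\le w\le2$. For $0<\chi<1/F$ it has no zero on the boundary. Indeed, $g\le0$ is excluded by Eq.~(\ref{cs}), $q=1$ by Eq.~(\ref{qu}), and $w\in\{1/2,2\}$ by Eq.~(\ref{ub}). As $\chi\to0$ the function tends uniformly to $z-i$. By the argument principle it has exactly one zero in the trapezoid for every $\chi<1/F$. By compactness it also has a zero there for $\chi=1/F$.

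Take $\chi=2\pi n$. By (P1) and conjugation symmetry we obtain eigenvalues satisfying Eq.~(\ref{region}). They are distinct for distinct $n$, because the values of $\varphi$ differ.

Equation (\ref{qu}) gives $q/(1+q^2)\le\epsilon$, which together with $q\le1$ is the second bound in Eq.~(\ref{simple}). Equation (\ref{ub}) gives $2u\le\sqrt{2q}\,(1-q)\le1-q^2$, that is,
\begin{equation}\label{half}
\frac{w}{|z|^2}=\frac{1-u}{1+q^2}\ge\frac12 .
\end{equation}
Hence $g=q/(1-u)\le2q/(1+q^2)\le2\epsilon$, which is the first bound. This proves (1) for single-cycle devices. Two-way cycles are treated in Appendix \ref{app:two}.

Now let $n=1$, so that $\epsilon=\pi F$, and let $h$ be the largest $g$ in the region (\ref{region}). At fixed $q$, the quantity $g=q/(1-u)$ is largest when $u\ge0$ and Eq.~(\ref{qu}) is an equality. Thus $2\pi h$ is the right side of Eq.~(\ref{exact}), and $\Gamma(F)\le2\pi h$.

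The boundary point $u=0$, $q=\epsilon(1+q^2)$ shows that $h\ge\epsilon$. With $h\le2\epsilon$, it also shows that $h=1$ when $\epsilon=1/2$. Finally, for $0\le u\le1/2$ we have
\[
(1-u)(1+u^2/q^2)\ge1-u+u^2/(2q^2)\ge1-q^2/2 .
\]
So Eq.~(\ref{qu}) gives $g\le\epsilon(1+q^2)/(1-q^2/2)$ at the maximizer. Since $q\le2\epsilon$, it follows that $h=\epsilon(1+O(\epsilon^2))$. To finish (2), it remains to prove $\Gamma(F)\ge2\pi h$.

\subsection{Extremal devices: steady motion with random pauses}
\label{sub:ext}

Let $z=-h+iw$ be a maximizer. Then $w\ge1$, and equality holds in Eq.~(\ref{cs}). Define $\theta$ by
\[
2\pi\theta=\frac{\epsilon z}{z-i}-\frac1z
=\epsilon+\epsilon\,\frac{w-1-ih}{|z-i|^2}+\frac{h+iw}{|z|^2}.
\]
The imaginary part vanishes by the equality in Eq.~(\ref{cs}), and the real part exceeds $\epsilon$. So $\theta>F/2$, and $p=1-F/(2\theta)$ lies in $(0,1)$. Put
\[
\varphi_*(s)=ps+\frac{(1-p)s}{1+s\theta}=s-\frac F2\,\frac{s^2}{1+s\theta}.
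\]
This describes a device which needs a running time $p$ per cycle, interrupted by exponential pauses of mean $\theta$. The definition of $\theta$ gives $\varphi_*(2\pi z)=2\pi i$.

We must check that no other mode is slower. The equation $\varphi_*(s)=\zeta$ is the quadratic
\begin{equation}\label{quad}
s^2+(K-\zeta/p)s-K\zeta=0,\qquad K=1/(p\theta).
\end{equation}
For imaginary $\zeta$ the real parts of its roots add up to $-K$. For $\zeta=2\pi i$ the roots are $2\pi z$ and $-iK/z$. The second has real part $-Kw/|z|^2\le-K/2$, by Eq.~(\ref{half}). So the larger real part is $-2\pi h$.

For $\zeta=ip\omega$ with $\omega$ real, the larger real part is $(X-K)/2$, where $X\ge0$ and
\[
2X^2=|\Delta|+\re\Delta,\qquad\Delta=K^2-\omega^2+2i\omega Kd,\qquad d=2p-1 .
\]
We have $|\Delta|^2=(\omega^2-K^2+2K^2d^2)^2+4K^4d^2(1-d^2)$. Thus $|\Delta|$ is a $1$-Lipschitz function of $\omega^2$, and $X$ is nonincreasing in $|\omega|$. Consequently,
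\begin{equation}\label{mono}
\text{both roots have }\re s\le-2\pi h\quad\text{if }\zeta\in i\mathbb R,\ |\zeta|\ge2\pi .
\end{equation}
As $|\zeta|\to\infty$ in $\mathbb C$, the roots are
\begin{equation}\label{far}
-1/\theta+o(1)\qquad\text{and}\qquad\zeta/p-(K-1/\theta)+o(1),
\end{equation}
locally uniformly in $\theta$. Comparison with Eq.~(\ref{mono}) shows that $1/\theta\ge2\pi h$ and $K-1/\theta\ge2\pi h$.

Now take a ring of $m$ states, with forward rate $m/p$ and no backward jumps. Attach a leaf to each state, entered at rate $(1-p)/(p\theta_m)$ and left at rate $1/\theta_m$, where
\[
\theta_m=\frac{F-1/m}{2(1-p)}\to\theta .
\]
By Eq.~(\ref{tree}), this discrete device has $\varphi=m\log(1+\varphi_*/m)$, with $\theta_m$ in place of $\theta$. Its flux is $1$, and its Fano factor is $2(1-p)\theta_m+1/m=F$.

The Fourier transform along the ring splits the generator into $2\times2$ blocks. Their characteristic equations are Eq.~(\ref{quad}), with $\theta_m$ in place of $\theta$ and
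\[
\zeta=m(e^{2\pi ij/m}-1),\qquad|j|\le m/2 .
\]
Consider any sequence of nonzero roots as $m\to\infty$. After passing to a subsequence, one of three cases holds.
\begin{itemize}
\item $j=0$, and the root tends to $-K<-2\pi h$.
\item $j\ne0$ is fixed. Then $\zeta\to2\pi ij$, and Eq.~(\ref{mono}) applies in the limit.
\item $|j|\to\infty$. Then $|\zeta|\ge4|j|\to\infty$ and $\re\zeta\le0$, so Eq.~(\ref{far}) applies.
\end{itemize}
In each case $\limsup\re s\le-2\pi h$. Hence $\liminf\gamma\ge2\pi h$, which completes the proof of (2).

\subsection{Hard model with linear drifts}

Here we restore physical units. Expand $R=R_1s-R_2s^2/2+\dots$ in the Riccati equation $\kappa(R^2-R')-vR=s$. For the {\bf on} stage this gives the usual quadratures,
\[
R_1(x)=\frac1{\kappa\rho(x)}\int_x^\infty\rho\,dx',\qquad R_2(x)=\frac2{\rho(x)}\int_x^\infty R_1^2\rho\,dx' .
\]
Their integrals over $[x_\downarrow,x_\uparrow]$ are the mean and the variance of the stage. The standard Gaussian tail bounds give $|v|^{-1}-\kappa/(\tau|v|^3)\le R_1\le|v|^{-1}$, and hence $R_2\le2\kappa/|v|^3$. Adding the {\bf off} stage, we obtain $\Var T\le\Sigma^2$ and $\E T\ge t_*$, where
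\begin{align*}
\Sigma^2&=\kappa\tau^3\left[(x_\downarrow-x_-)^{-2}-(x_\uparrow-x_-)^{-2}+(x_+-x_\uparrow)^{-2}-(x_+-x_\downarrow)^{-2}\right],\\
t_*&=\tau\log\frac{(x_\uparrow-x_-)(x_+-x_\downarrow)}{(x_\downarrow-x_-)(x_+-x_\uparrow)}-\frac{\Sigma^2}{2\tau}.
\end{align*}
Suppose that $t_*\ge\sqrt{2\pi}\,\Sigma$. By (1), the hard model then has at least $\lfloor t_*^2/(2\pi\Sigma^2)\rfloor$ pairs of nonreal eigenvalues, and $\gamma\le4\pi^2\Sigma^2/t_*^3$. These statements hold at finite $\kappa$, with no error term.

\section{Irregular Cycling: The Poisson Threshold}
\label{sec:irr}

For $F>1/(2\pi)$, Eq.~(\ref{cs}) no longer keeps the root inside the trapezoid. We use instead that $G$ is meromorphic. A large gap then forces the slow part of the cycle time to come from a single pole.

\subsection{Upper bound for $F<1$}

Consider a sequence of devices with $J=1$ and $F<1$, and finite numbers $\gamma\to\infty$ not exceeding their gaps. We suppress the sequence index. We claim that
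\begin{equation}\label{claim}
\limsup\frac{(1-F)\gamma}{\log\gamma}\le2 .
\end{equation}

\emph{Step 1: $G$ is small on the scale $\gamma$.} On the half-plane $\Omega=\{\re z>-1\}$ put
\[
U(z)=\frac1{1-G(\gamma z)} .
\]
By (P1), $U$ is holomorphic except at $0$. The expansion $1-G(s)=s-(1+F)s^2/2+\dots$ shows that $U-1/(\gamma z)$ is holomorphic in $\Omega$, with value $(1+F)/2<1$ at $0$. By (P2), $U$ omits the values $0$ and $1$ off the segment $(-1,0]$.

Jensen's inequality in Eq.~(\ref{rep}) gives $\varphi(\gamma)\ge\gamma/(1+\gamma/2)\ge1$ for $\gamma\ge2$. Hence $1<U(1)<2$. Appendix \ref{app:normal} deduces that the functions $U$ are locally uniformly bounded in $\Omega\setminus\{0\}$, including on the segment. By the maximum principle, the functions $U-1/(\gamma z)$ are locally uniformly bounded in $\Omega$.

Let $U_\infty$ be any subsequential limit of these functions. On the positive axis it is nonincreasing and at least $1$, because $U$ is. But $U_\infty(0)\le1$, so $U_\infty\equiv1$. Therefore
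\begin{equation}\label{small}
U(z)\to1,\quad G(\gamma z)\to0\qquad\text{locally uniformly in }\Omega\setminus\{0\}.
\end{equation}

\emph{Step 2: there is only one slow pole.} Fix $0<\eta<1/4$, and put $c=(1-\eta)\gamma$. By Eq.~(\ref{small}) and the argument principle, $U$ eventually has as many zeros as poles in $|z|<1-\eta$, namely one. This zero tends to $0$. So $G$ has exactly one pole in $|s|<c$. It is simple and lies at $-a$, with $a=o(\gamma)$.

Since $N\ge0$, the function $G$ has at most one zero in $(-c,0)$, and that zero lies to the left of $-a$. Thus, for some $b\in(a,c]$, we have $N=1$ on $(a,b)$ and $N=0$ almost everywhere else in $(0,c)$. Equations (\ref{repN}) and (\ref{rep}) now give
\[
G(s)=\frac{1+s/b}{1+s/a}\exp\Big(-\int_{[0,1/c]}\frac{s\,\nu(d\theta)}{1+s\theta}\Big),\qquad|s|<c .
\]
Let $\delta=\nu([0,1/c])$. The two moment conditions in Eq.~(\ref{rep}) imply
\begin{equation}\label{mom}
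\frac1a-\frac1b=1-\delta,\qquad F\ge\frac1{a^2}-\frac1{b^2}\ge(1-\delta)^2\ge1-2\delta .
\end{equation}

\emph{Step 3: $\delta$ is small.} At least one of the numbers $\xi=(1-2\eta)\gamma$ and $\xi=(1-4\eta)\gamma$ satisfies $|\xi-b|\ge\eta\gamma$. Choose it. Eventually $\xi>a$, and $|G(-\xi)|<1$ by Eq.~(\ref{small}). Also $b/a\le1+b\le1+\gamma$ by Eq.~(\ref{mom}). Hence
\[
1>|G(-\xi)|\ge\frac ab\,\frac{|b-\xi|}{\xi}\,e^{\delta\xi}\ge\frac{\eta}{1+\gamma}\,e^{\delta(1-4\eta)\gamma}.
\]
Take logarithms, use $1-F\le2\delta$, pass to the limit along the sequence, and then let $\eta\to0$. This proves Eq.~(\ref{claim}).

It follows that $\Gamma$ is bounded on $(0,F_0]$ for each $F_0<1$. Inverting $\gamma/\log\gamma\le(2+o(1))/(1-F)$ gives the upper bound in Eq.~(\ref{blow}).

\subsection{Matching examples}

\emph{The case $F<1$.} Put $\delta=1-\sqrt F$. Take a one-way ring with one state of mean holding time $1-\delta_m$, and $m$ states of mean holding time $\delta_m/m$. For large $m$, choose $\delta_m\to\delta$ so that $(1-\delta_m)^2+\delta_m^2/m=F$. The characteristic equation is
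\[
\big(1+(1-\delta_m)s\big)(1+\delta_ms/m)^m=1 .
\]
In a fixed half-plane $\re s\ge-c$, the second factor is bounded away from zero uniformly for large $m$. The roots there are therefore bounded. By Hurwitz's theorem, the nonzero ones can accumulate only at nonzero roots of $(1+\sqrt F s)e^{\delta s}=1$, because $0$ is a simple root of this equation.

The limit equation has no nonzero real root. At a root with $\im s>0$, the number $\arg(1+\sqrt Fs)+\delta\im s$ is a positive multiple of $2\pi$, so $\im s>\pi/\delta$. Then $e^{-\delta\re s}=|1+\sqrt Fs|>\pi\sqrt F/\delta$. We conclude that
\begin{equation}\label{lower}
\Gamma(F)\ge\frac1{1-\sqrt F}\,\log\frac{\pi\sqrt F}{1-\sqrt F}.
\end{equation}
This completes the proof of Eq.~(\ref{blow}). The right side of Eq.~(\ref{lower}) exceeds $1$ on $[1/(2\pi),1)$. Together with (2), Eq.~(\ref{blow}) and the boundedness of $\Gamma$ away from $1$, this gives the two-sided estimate in (3).

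\emph{The case $F\ge1$.} Take a one-way ring of three states, each left along the ring at rate $M>3$. Attach one leaf, entered at rate $\beta M$ and left at rate $\alpha$, where
\[
\alpha=\frac{2(1-3/M)}{F-1+4/M-6/M^2},\qquad\beta=\alpha(1-3/M).
\]
Equation (\ref{tree}) gives $1/G=(1+s/M)^2\big(1+s/M+\beta s/(s+\alpha)\big)$. Hence
\[
\E T=\frac3M+\frac\beta\alpha=1,\qquad\Var T=\frac2{M^2}+\Big(1-\frac2M\Big)^2+\frac{2\beta}{\alpha^2}=F .
\]
The nonzero eigenvalues are $\lambda=-Mz$, where
\[
(z+\alpha/M)(z^2+3z+3)+\beta(1+z)^2=0 .
\]
Let $M\to\infty$. If $F>1$, this cubic tends to $(1+z)^2\big(1+z+2/(F-1)\big)=1$, which has no root with $\re z\ge0$. If $F=1$, then $\alpha/M\to1/2$ and $\beta\to\infty$, so two roots tend to $-1$ and the third to $-\infty$. In both cases $\gamma\to\infty$. This completes the proof of (3).

\subsection{A bound valid at every Fano factor}

To prove (4), suppose that $a>2\pi$, and fix $c\in(2\pi,a)$. For $s=-c+iy$ and $P=s/(1+s\theta)$, direct computation gives
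\[
2cy\im P-(c^2-y^2)\re P-c|s|^2=\frac{|s|^4\,\theta(1-c\theta)}{|1+s\theta|^2}.
\]
The right side is nonnegative on the support of $\nu$. Integrating, we see that $y>0$ and $\re\varphi(s)=0$ imply $\im\varphi(s)\ge|s|^2/(2y)\ge c$. For $y<0$ we have $\im\varphi<0$, and $\varphi(-c)<0$. So $\varphi(s)=i\chi$ has no solution on the line $\re s=-c$ when $0\le\chi\le2\pi$.

Solutions to the right of this line cannot escape to infinity. For $\re s\ge0$ and $s\ne0$ we have $\re\varphi>0$, so only the strip $-c\le\re s\le0$ with $\im s\to+\infty$ needs attention. If $\nu(\{0\})>0$, then $\im\varphi\to\infty$ there. Otherwise, since $\re P\ge-c/(1-c/a)^2$, Fatou's lemma gives $\liminf\re\varphi\ge\int\theta^{-1}\nu(d\theta)>0$.

The number of solutions in $\re s>-c$ is therefore independent of $\chi\in[0,2\pi]$. At $\chi=0$ there is the solution $s=0$. Taking $\chi=2\pi$ gives $\gamma<c$, and letting $c\to2\pi$ gives $\gamma\le2\pi$.

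For optimality, take the rings of Section \ref{sub:ext} at $F=1/(2\pi)$. There $z=-1+i$, $\theta=1/(2\pi)$ and $\gamma\to2\pi$. The poles of $G$ solve Eq.~(\ref{quad}) with $\zeta=-m$, so $a\to1/\theta=2\pi$ by Eq.~(\ref{far}). This completes the proof of (4).

\section{Conclusions \& Path Forward}
\label{sec:con}

For single-cycle devices, the relation of \cite{CC} between flux and spectrum has a quantitative form that needs only two cumulants. If the standard deviation of the cycle time is at most $1/\sqrt{2\pi}\approx0.40$ of its mean, the relaxation time $1/\gamma$ is at least $(\E T)^3/(4\pi^2\Var T)$. No confining drift, noise level or number of stages avoids this. A bound in terms of $J$ and $F$ persists for all $F<1$, and none exists for $F\ge1$.

The upper bounds use only (P1) and (P2). They therefore also apply to the spectrum found in \cite{MLC} for the constant-speed diffusionless soft model. There $G=e^{-st_{dc}}(1+2s/r)^{-2}$, where $r$ is the Poisson rate and $t_{dc}$ is the deterministic period. We have not established (P2) for the soft model with linear drifts, and make no claim about it.

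Two extremal problems remain open. For $1/(2\pi)<F<1$ we have determined $\Gamma(F)$ only up to a constant factor, which we have not computed. Also, the extremal devices of Section \ref{sub:ext} have many side branches, whereas the phase space of a two-stage thermostat has only two. The best constant for such thermostats alone may be smaller than $4\pi^2$.

\appendix

\section{Bounds Across the Real Axis}
\label{app:normal}

Consider functions $U$ which are holomorphic in $\Omega\setminus\{0\}$, omit $0$ and $1$ in $\Omega'=\Omega\setminus(-1,0]$, and satisfy $|U(1)|\le2$. We show that they are locally uniformly bounded in $\Omega\setminus\{0\}$. Normality under restrictions of this type is studied in \cite{BE}. The last step below is an elementary case of Levinson's log-log theorem.

Since $\Omega'$ is connected, Montel's theorem gives uniform bounds on its compact subsets. Fix $x_0\in(-1,0)$, and take $\ell>0$ with $[x_0-3\ell,x_0+3\ell]\subset(-1,0)$.

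Schottky's theorem, in the form of Ahlfors \cite{Ahl}, states that a holomorphic $f$ which omits $0$ and $1$ in the unit disc obeys
\[
\log|f(z)|\le\frac{1+|z|}{1-|z|}\big(7+\log^+|f(0)|\big).
\]
Apply it in the discs of radius $\ell$ centered at $\xi\pm i\ell$, for real $\xi$ with $|\xi-x_0|\le\ell$. The centers form a compact subset of $\Omega'$. We obtain a constant $C$, independent of $U$, with
\[
\log|U(z)|\le C/|\im z|\qquad\text{for }|\re z-x_0|\le\ell,\quad0<|\im z|\le\ell .
\]

Take the rhombus with opposite vertices $z_\pm=x_0\pm\ell$ and half-angle $\pi/8$ at these vertices. Inside it, $\re\,(z-z_\pm)^{-2}\ge|z-z_\pm|^{-2}/\sqrt2$. On the sides meeting $z_\pm$, we have $|\im z|=|z-z_\pm|\sin(\pi/8)$. So for some $A$ depending only on $C$ and $\ell$, the function
\[
U(z)\exp\big(-A(z-z_-)^{-2}-A(z-z_+)^{-2}\big)
\]
has modulus at most $1$ on the sides, and tends to $0$ at $z_\pm$. By the maximum principle its modulus is at most $1$ inside. This bounds $U$ uniformly near $x_0$.

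\section{Cycles without a One-Way Edge}
\label{app:two}

Consider a finite irreducible chain with exactly one cycle, all edges two-way, and $J>0$. Unroll the cycle to obtain a periodic infinite tree. Let $i^+$ be the neighbor of $i$ in the direction of the forward end.

The times $T$ needed to advance by successive periods are independent and identically distributed, with exponential tails. The winding number lags behind its running maximum by an amount with uniformly exponential tails. Hence Eq.~(\ref{JF}) remains valid.

For $s>0$, each $G_i$ is the limit of the corresponding transforms on finite trees, obtained by cutting off the backward end farther and farther away. Complete Bernstein functions are closed under pointwise limits \cite[Corollary 7.6]{SSV}, so each $1/G_i$ is one. Equation (\ref{tree}) extends off the negative axis by analytic continuation. Thus (P2) and Eq.~(\ref{rep}) hold for $G$, the product of the $G_i$ along one period of the cycle.

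For nonreal $s$, define a nonzero function on the tree by $f(i)=G_i(s)f(i^+)$. Equation (\ref{tree}) says that $Lf=sf$. If $G(s)=1$, then $f$ is periodic, so it is an eigenfunction of the original chain. The proof of (1) uses only Eq.~(\ref{rep}) and this fact about nonreal roots, so it applies unchanged.

\end{document}
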